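\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Understanding End-to-End Training: Gradient Descent on\\
Noisy Residual Networks Learns Circuits of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a small gradient certifies that a deep network has fitted its target. We study residual networks of finite width and depth, with weight decay and Gaussian noise on the residual stream. We prove that, once the depth is polynomially large, an approximate stationary point of bounded objective value cannot be improved to first order by appending another block. This holds for every data distribution and needs no assumption on a tangent kernel. We deduce that stochastic gradient descent, run on all layers simultaneously, learns every threshold circuit of polynomial size and weight in polynomial time from examples labelled with its gate values. The wiring and the order of the gates are unknown, and the labels enter only through a loss on the last layer. Ordinary cross-entropy suffices for circuits of logarithmic depth and bounded fan-in. For arbitrary depth we use a self-paced loss and a leaky stream. In both cases the gradient is estimated by likelihood ratios. The closest earlier guarantee for targets of polynomial depth trains one layer at a time.
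\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep networks are trained by moving all their layers at once against the gradient of a single non-convex objective. It is poorly understood why this should produce a computation with many useful stages. Analyses based on the neural tangent kernel (NTK) prove convergence when the network stays close to a linear model on fixed features \cite{jacot,oymak,bombari}. Mean-field analyses let the features move, but are most complete for one hidden layer \cite{mei,chizat}.

Qi, Gong and Li \cite{qi} proposed a direct approach to finite networks. For Fenchel-Young losses \cite{blondel}, they bound the error of the predicted conditional distribution by a gradient norm. They argue that skip connections, additional layers and injected randomness make stationary points nearly optimal. Two gaps remain. Their bound involves the gradient at each input separately, while training only makes the \emph{average} gradient small. Their result on the number of parameters also assumes that gradients behave like independent random vectors.

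\textbf{Motivation}. Efficiently computable stationary points cannot be good for every deep target, since circuits are cryptographically hard to learn from their outputs alone \cite{kearns}. The real question is whether end-to-end training finds deep structure when the data reveal it. Daniely \cite{daniely} gave a clean model of such data. Each example has many labels, and these form an unknown hierarchy in which every label is a simple function of simpler ones. The model contains all polynomial-size circuits, so it is believed to require polynomial depth. Daniely showed that a residual network learns it if the layers are trained one after another. We show that they can be trained together, and that the reason is a property of stationary points.

\textbf{Contribution}. We prove the following.
\begin{enumerate}
\item With noise on the residual stream, the derivatives of the risk grow only polynomially with the weight norm, uniformly in the depth (Proposition~\ref{prop:smooth}). Stochastic gradient descent (SGD) therefore finds an approximate stationary point in polynomial time (Proposition~\ref{prop:sgd}).
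\item At such a point, the residual is nearly uncorrelated with every feature that an additional block could use (Theorem~\ref{thm:closure}). For Fenchel-Young losses this bounds the distribution fitting error and gives calibration, on any distribution (Corollary~\ref{cor:fy}).
\item A $\tanh$ residual network trained with cross-entropy learns threshold circuits of depth $r$ and weight $B$ from their gate values, at a cost polynomial in the size and in $(3B)^r$ (Theorem~\ref{thm:ce}).
\item Our main result removes the dependence on $r$. One fixed objective, symmetric in the labels, has no bad stationary point up to its initial level, for any circuit of the given size and weight. SGD on it learns all these circuits in polynomial time (Theorem~\ref{thm:main}).
\end{enumerate}

\textbf{Organization}. Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Section~\ref{sec:pre} sets up the model. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conclusion} states their limits.

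\section{Related Work}
\label{sec:related}

Global convergence for finite networks is usually proved by keeping the NTK well conditioned, either near the initialization \cite{oymak,bombari} or along Langevin dynamics \cite{tsipory}. These results fit a finite sample and do not show that a deep target is learned. In feature-learning limits, several optimality theorems assume that the dynamics converges \cite{chizat,chen,petit}. For residual networks, Shamir \cite{shamir} and Yun, Sra and Jadbabaie \cite{yun} compare local minima with linear predictors. Lu et al.\ \cite{lu} prove that local minima are global in a mean-field model of infinite depth, using the similarity of neighbouring layers.

Most guarantees for learning deep targets train the layers sequentially \cite{huang,malach,daniely}. Daniely's theorem is the closest to ours, and we take from it both the learning problem and the induction over its levels. Allen-Zhu and Li \cite{allenzhu} train all layers jointly, for quadratic activations and targets whose depth grows very slowly with the dimension. Abbe and Sandon \cite{abbe} obtain universal learning from networks whose wiring and initial weights are designed to emulate a given algorithm. Work on chain-of-thought supervision commonly feeds the true intermediate values to the model during training \cite{wies}. Kim and Suzuki \cite{kim} avoid this for parities by filtering out steps that have not yet been learned. Our network never receives a label as input, and no layer is assigned to a gate. To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee for end-to-end training of a generic architecture on targets of polynomial depth.

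Several further ideas are borrowed. The proof of Theorem~\ref{thm:closure} is a discrete and stochastic form of the classical fact that the Hamiltonian is constant along extremals of an autonomous control problem; see \cite{li,owhadi} for this view of residual networks. B{\l}asiok et al.\ \cite{blasiok} suggested that trained networks are calibrated because a few extra layers cannot improve them. Theorem~\ref{thm:closure} proves a version of that premise. We also use likelihood-ratio gradients \cite{williams}, the observation that they remain stable when pathwise derivatives explode \cite{parmas}, and the standard analysis of projected SGD \cite{ghadimi}. The trainable inclusion weights in Section~\ref{sec:any} follow self-paced learning \cite{kumar}.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}
\begin{enumerate}
\item For vectors and matrices, $|\cdot|$ is the Euclidean (Frobenius) norm and a dot denotes the corresponding inner product. The $\ell_1$ norm is $|\cdot|_1$.
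\item For a function $F$ of $h\in\R^K$, $|\partial^kF|$ is the norm of its $k$-th derivative as a multilinear map, and $\Delta F$ is its Laplacian.
\item The letter $C$ denotes an absolute constant that may change from line to line. Running time counts operations on real numbers.
\item The Fenchel-Young loss generated by a convex function $\Omega$ is $\Omega(y)+\Omega^*(h)-y\cdot h$. Its prediction is $p=\nabla\Omega^*(h)$, and its gradient in $h$ is $p-y$.
\end{enumerate}

\subsection{Lemmas}

Let $\eta\in(0,1]$, and let $\xi,\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\R^K$. We need two standard facts.

\begin{lemma}[Change of drift]
\label{lem:drift}
Consider finitely many steps of the chain $h_{j+1}=h_j+\eta b_j(h_j)+\sqrt\eta\,\xi_j$ from a fixed point. Let $d_j:\R^K\to\R^K$ satisfy $\eta\sum_j\sup|d_j|^2\le s^2$, and put $S[d]=\sqrt\eta\sum_j\xi_j\cdot d_j(h_j)$. The path law of the chain with drifts $b_j+d_j$ has density
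\begin{equation}
\label{eq:density}
\exp\Big(S[d]-\frac\eta2\sum_j|d_j(h_j)|^2\Big)
\end{equation}
with respect to the original path law. Moreover, $\|S[d]\|_{L^p}\le C\sqrt p\,s$ for $p\ge1$.
\end{lemma}
\begin{proof}
Formula \eqref{eq:density} is the ratio of the products of Gaussian transition densities. Applied to $td_j$, it has mean one. Hence $\E e^{tS[d]}\le e^{t^2s^2/2}$ for all real $t$, which gives the moment bound.
\end{proof}

\begin{lemma}[One step]
\label{lem:step}
Let $h'=h+\eta b+\sqrt\eta\,\xi$. If $|\partial F|,|\partial^2F|\le\Gamma$ everywhere, then
\begin{equation}
\label{eq:step1}
|\E F(h')-F(h)|\le C\eta\,\Gamma(K+|b|)^2.
\end{equation}
If $F$ is scalar and also $|\partial^3F|\le\Gamma$, then
\begin{equation}
\label{eq:step2}
\big|\E F(h')-F(h)-\eta\,b\cdot\nabla F(h)-\tfrac\eta2\Delta F(h)\big|\le C\eta^{3/2}\,\Gamma(K+|b|)^3.
\end{equation}
\end{lemma}
\begin{proof}
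Apply Taylor's formula, with $\E\xi=0$ and $\E\xi\xi^\top=I$.
\end{proof}

\subsection{Setting and Basics}

A pair $(x,y)$ is drawn from an unknown distribution, independently of the noise. The network has width $K$ and $L$ blocks. With $\eta=1/L$ and $h_0=0$, it computes
\begin{equation}
\label{eq:net}
h_{l+1}=h_l+\eta\,V_l\,\Phi(x,h_l)+\sqrt\eta\,\xi_l,\qquad l=0,\dots,L-1,
\end{equation}
and outputs $h_L$. The activation map $\Phi$ takes values in $\R^N$. The basic example is $\Phi=(1,x,\tanh h)$, for which a block has the form $b_l+U_lx+W_l\tanh h_l$ and all of $b_l,U_l,W_l$ are trained.

Each $V_l$ ranges over a closed convex cone $\cC\subseteq\R^{K\times N}$. The loss $\ell(h,y)\ge0$ may depend on a trainable vector $a\in[0,1]^K$. These two options are used only in Section~\ref{sec:any}. In the other applications, $\cC$ is the whole space and $a$ is absent.

The parameter is $\theta=(V,a)$, and its domain is $\Theta=\cC^L\times[0,1]^K$. Gradients and projections in $\theta$ refer to the inner product $\langle\cdot,\cdot\rangle$ given by
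\[
\|\theta\|^2=\|V\|^2+|a|^2,\qquad \|V\|^2=\eta\sum_l|V_l|^2 .
\]
Thus all blocks have the same learning rate. For $\lambda\in(0,1]$, the risk and the training objective are
\begin{equation}
\cR(\theta)=\E\,\ell(h_L,y),\qquad J(\theta)=\cR(\theta)+\frac\lambda2\|V\|^2 .
\end{equation}
Expectations and probabilities include the noise. We usually omit the arguments $x$, $y$ and $a$.

\begin{assumption}
\label{ass}
The maps $\ell$ and $\Phi$ are smooth in $(h,a)$. There is $A\ge K$ such that, everywhere,
\[
\ell(0),\quad |\Phi|,\quad |\partial\Phi(h)[h]|,\quad |\nabla_a\ell|,\quad |\nabla_a^2\ell|,\quad |\partial^k\ell|,\quad |\partial^k\Phi|\qquad(k=1,2,3)
\]
are all at most $A$.
\end{assumption}

The assumption is in force throughout, and it remains true when $A$ is increased. The bound on $\partial\Phi(h)[h]$ holds for $\tanh$ because $|z\tanh'(z)|\le1$.

\section{Main Results}
\label{sec:main}

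We first prove a statement about stationary points that holds for every distribution, and then convert it into learning guarantees.

\subsection{Problem Formulation}

\begin{definition}[Circuit distribution]
A distribution on $[-1,1]^d\times\{\pm1\}^K$ is a \emph{$(B,r)$-circuit distribution} if the $K$ labels can be given levels in $\{1,\dots,r\}$ with the following property. For each $k$ there is $w_k\in\R^{1+d+K}$, with $|w_k|_1\le B$ and with nonzero label coordinates only at levels below that of $k$, such that
\[
y_k\;w_k\cdot(1,x,y)\ge1\quad\text{almost surely.}
\]
\end{definition}

Necessarily $B\ge1$. The law of $x$ is arbitrary, and the learner knows neither the levels nor the vectors $w_k$. For bits $z,z'\in\{\pm1\}$ we have $\mathrm{AND}(z,z')=\sign(z+z'-1)$. So the gate values of any Boolean circuit with AND, OR and NOT gates of fan-in at most two form such a distribution, with $B=3$. Writing $w_{kj}$ for the coefficient of $y_j$ in $w_k$, we have for every $h\in\R^K$
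\begin{equation}
\label{eq:margin}
y_k\;w_k\cdot(1,x,\tanh h)\ge1-\sum_j|w_{kj}|\,|\tanh h_j-y_j| .
\end{equation}

The analysis uses three further notions.
\begin{itemize}
\item \textbf{Stationary Point.} A point $\theta\in\Theta$ is \emph{$\zeta$-stationary} if there is $Z$ with $\|Z\|\le\zeta$ and
\begin{equation}
\label{eq:stat}
\langle\nabla J(\theta)-Z,\ \theta'-\theta\rangle\ge0\qquad\text{for all }\theta'\in\Theta .
\end{equation}
Without constraints this means $\|\nabla J(\theta)\|\le\zeta$.
\item \textbf{Residual Correlation.} This is the matrix
\[
G(\theta)=\E\big[\nabla\ell(h_L)\,\Phi(x,h_L)^\top\big].
\]
It measures the first-order effect of a block placed after the output. No such block exists, so $G$ is not a component of $\nabla J$.
\item \textbf{Value Function.} Let $P_UF(h)=\E_\xi F(h+\eta U\Phi(h)+\sqrt\eta\,\xi)$. Put $u_L=\ell$ and $u_l=P_{V_l}u_{l+1}$. Then $u_l(h)$ is the expected loss given $x$, $y$ and $h_l=h$, and
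\begin{equation}
\label{eq:backprop}
\cR=\E\,u_l(h_l),\qquad(\nabla\cR)_l=\E\big[\nabla u_{l+1}(h_{l+1})\,\Phi(h_l)^\top\big].
\end{equation}
\end{itemize}

\subsection{Non-convex Optimization Mechanism}

\subsubsection{Noise}

The chain rule bounds the derivatives of a residual network only by an exponential of $\|V\|$. After averaging over the noise, the bounds become polynomial.

\begin{proposition}
\label{prop:smooth}
Let $R\ge1$ and $\|V\|\le R$.
\begin{enumerate}
\item $|\partial^ku_l|\le CA^5R^4$ for $k=1,2,3$ and all $l$.
\item The gradient and the Hessian of $\cR$ have norm at most $CA^4R$. The random vector $\hat g$ with components
\begin{equation}
\label{eq:estimator}
\hat g_l=\eta^{-1/2}\big(\ell(h_L)-\ell(0)\big)\,\xi_l\,\Phi(h_l)^\top,\qquad \hat g_a=\nabla_a\ell(h_L)
\end{equation}
satisfies $\E\hat g=\nabla\cR$ and $\E\|\hat g\|^2\le CA^7R^2L$.
\item If $\cR\le A$, then $\cN:=\eta\sum_l\E\,\Delta u_{l+1}(h_{l+1})$ satisfies $|\cN|\le CA^{5/2}R^{3/2}$.
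\end{enumerate}
\end{proposition}
\begin{proof}
The total drift is at most $\eta\sum_jA|V_j|\le AR$, and the total noise has covariance at most $I$. So for any $x$, $y$ and any starting point $h_l=h$,
\begin{equation}
\label{eq:move}
\|h_L-h\|_{L^4}\le CAR,\qquad\|\ell(h_L)-\ell(h)\|_{L^4}\le CA^2R .
\end{equation}

1. Fix a unit vector $e$. Start the chain at $h+te$ and subtract $te$ from every state. The result is a chain started at $h$ whose drifts are changed by $d_j=V_j(\Phi(\cdot+te)-\Phi)$. Let $\Lambda_t$ be the corresponding density \eqref{eq:density}. Since $\E\Lambda_t=1$,
\[
u_l(h+te)-\ell(h)=\E\big[(\ell(h_L+te)-\ell(h))\,\Lambda_t\big].
\]
We may differentiate three times under the expectation, because the derivatives grow at most exponentially in the finitely many $|\xi_j|$.

At $t=0$, the $k$-th derivative of $\log\Lambda_t$ is a variable $S[\cdot]$ with $s=AR$, plus a term bounded by $CA^2R^2$ if $k\in\{2,3\}$. By Lemma~\ref{lem:drift} and H\"older's inequality, the $k$-th derivative of $\Lambda_t$ at $0$ has $L^2$ norm at most $C(AR)^k$. The product rule and \eqref{eq:move} bound the first three derivatives of $u_l$ along $e$ by $CA^2R\,(AR)^3$. Mixed derivatives follow by polarization.

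2. Let $\|U\|=1$. Replacing $V$ by $V+tU$ changes the drifts by $d_j=tU_j\Phi$. With the corresponding density,
\[
\cR(V+tU,a)-\E\,\ell(0)=\E\big[(\ell(h_L)-\ell(0))\,\Lambda_t\big].
\]
The first derivative at $t=0$ is $\eta\sum_l\E\hat g_l\cdot U_l$. The first two derivatives of $\Lambda_t$ at $0$ have $L^2$ norm at most $CA^2$, so \eqref{eq:move} gives the stated bounds in $V$. Derivatives in $a$ act on $\ell$ alone. The pure ones are at most $A$, and the mixed ones are at most $CA^2$. Finally,
\[
\|\hat g\|^2\le A^2\big(\ell(h_L)-\ell(0)\big)^2\sum_l|\xi_l|^2+A^2 ,
\]
and $\sum_l|\xi_l|^2$ has $L^2$ norm at most $CKL$. The Cauchy-Schwarz inequality and \eqref{eq:move} give the second moment.

3. Let $\cR_\sigma$ be the risk when each $\xi_l$ is multiplied by $\sigma$. We compute its derivative at $\sigma=1$ in two ways. Differentiating one layer at a time and integrating by parts in $\xi_l$ gives
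\[
\sum_l\sqrt\eta\;\E\big[\xi_l\cdot\nabla u_{l+1}(h_{l+1})\big]=\cN .
\]
On the other hand, dividing the states by $\sigma$ gives a chain with the original noise and with drifts $V_l\Phi(\sigma\,\cdot)/\sigma$. Its loss is $\ell(\sigma\,\cdot)$. Lemma~\ref{lem:drift} then yields
\[
\cN=\E[\nabla\ell(h_L)\cdot h_L]+\E\big[\ell(h_L)\,S[d]\big],\qquad d_l(h)=V_l\big(\partial\Phi(h)[h]-\Phi(h)\big),
\]
where we may take $s=2AR$. The first term is at most $CA^2R$ in absolute value. Since $\ell\ge0$, the second is at most
\[
(\E\,\ell(h_L))^{1/2}\big(\E\,\ell(h_L)S[d]^2\big)^{1/2}\le A^{1/2}\big(CA^2R\cdot A^2R^2\big)^{1/2}=CA^{5/2}R^{3/2}.\qedhere
\]
\end{proof}

It matters that the exponent of $R$ in part 3 is below $2$. The quantity $\cN$ will be compared with $1/\lambda$, which is of order $R^2$.

\subsubsection{Skip Connection and Depth}

A skip connection makes each block a small perturbation of the identity, so we can ask what is gained by inserting a new block at a given position. The next proof shows that stationarity forces this gain to be essentially no larger at the output than anywhere else, while its average over positions is small.

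\begin{theorem}
\label{thm:closure}
There is an absolute constant $C_0$ with the following property. Let $L\ge(2A/\lambda)^{C_0}$, and let $\theta$ be a $(1/L)$-stationary point with $J(\theta)\le A$. Then
\begin{equation}
\label{eq:closure}
-\,G(\theta)\cdot U\le\eps_0\,|U|\quad\text{for all }U\in\cC,\qquad\text{where }\eps_0:=C_0A^2\lambda^{1/8}.
\end{equation}
In particular, $|G(\theta)|\le\eps_0$ when $\cC$ is the whole space.
\end{theorem}
\begin{proof}
Keep $a$ fixed and put $R=\sqrt{2A/\lambda}$, so that $\|V\|\le R$. The letter $Q$ denotes a quantity bounded by $(2A/\lambda)^C$, and it may change from line to line. By Proposition~\ref{prop:smooth}, the first three derivatives of each $u_l$ are at most $Q$. We take $C_0$ so large that $\sqrt\eta\,Q\le\lambda/2$ for each of the finitely many $Q$ below.

\emph{Step 1: consequences of stationarity.} Varying one block in \eqref{eq:stat} gives
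\begin{equation}
\label{eq:block}
\big((\nabla\cR)_l+\lambda V_l-Z_l\big)\cdot(U-V_l)\ge0\quad(U\in\cC),\qquad\sum_l|Z_l|^2\le\eta .
\end{equation}
Taking $U=0$ shows $\lambda|V_l|\le|(\nabla\cR)_l|+|Z_l|$. Hence $|V_l|\le Q$ for every $l$, by \eqref{eq:backprop}. Taking $U=2V_l$ and averaging over $l$ shows
\begin{equation}
\label{eq:radial}
\eta\sum_l(\nabla\cR)_l\cdot V_l\ge-\lambda\|V\|^2-\eta R\ge-3A .
\end{equation}

\emph{Step 2: the cost of inserting a block.} For $0\le l\le L$ and $U\in\R^{K\times N}$, define
\[
H_l(U)=\frac1\eta\Big(\E\,(P_Uu_l)(h_l)-\cR\Big)+\frac\lambda2|U|^2 .
\]
Thus $\eta H_l(U)$ is the change of the objective when a block with weights $U$ is inserted at position $l$. The Hessian of the first term has norm at most $\eta A^2\sup|\partial^2u_l|\le\eta Q$. Therefore
\begin{equation}
\label{eq:convex}
\tfrac\lambda2I\preceq\nabla^2H_l\preceq2\lambda I .
\end{equation}
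A copy of block $l$ may be inserted just before it or just after it, and the resulting network is the same. Formally, $\E(P_{V_l}u_l)(h_l)$ and $\E(P_{V_l}u_{l+1})(h_{l+1})$ both equal $\E(P_{V_l}^2u_{l+1})(h_l)$. We obtain the exact identity
\begin{equation}
\label{eq:dup}
H_l(V_l)=H_{l+1}(V_l)=:c_l,\qquad0\le l<L .
\end{equation}

\emph{Step 3: each block nearly minimizes the next insertion cost.} Put
\[
F(h)=(P_{V_l}\nabla u_{l+1})(h)\,\Phi(h)^\top .
\]
Then $(\nabla\cR)_l=\E F(h_l)$ by \eqref{eq:backprop}, whereas $\nabla H_{l+1}(V_l)=\E F(h_{l+1})+\lambda V_l$. The first two derivatives of $F$ are at most $Q$, so \eqref{eq:step1} gives
\[
\big|\nabla H_{l+1}(V_l)-(\nabla\cR)_l-\lambda V_l\big|\le\eta Q .
\]
Together with \eqref{eq:block} and \eqref{eq:convex}, this implies for every $U\in\cC$
\begin{equation}
\label{eq:nearmin}
H_{l+1}(U)\ge c_l-(|Z_l|+\eta Q)\,|U-V_l|+\frac\lambda4|U-V_l|^2\ge c_l-\frac{(|Z_l|+\eta Q)^2}{\lambda}.
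\end{equation}
The error terms on the right sum to at most $\eta Q$. For $l<L-1$, the choice $U=V_{l+1}$ makes the left side equal to $c_{l+1}$, by \eqref{eq:dup}. We chain these inequalities and apply \eqref{eq:nearmin} once more at $l=L-1$. This gives
\begin{equation}
\label{eq:chain}
H_L(U)\ge c_l-\eta Q\qquad\text{for all }U\in\cC\text{ and }0\le l<L .
\end{equation}

\emph{Step 4: the average cost.} Drop the nonnegative weight decay term from $c_l=H_{l+1}(V_l)$ and apply \eqref{eq:step2}:
\[
c_l\ge\E\big[\nabla u_{l+1}(h_{l+1})\cdot V_l\Phi(h_{l+1})\big]+\tfrac12\E\,\Delta u_{l+1}(h_{l+1})-\sqrt\eta\,Q .
\]
Since $\E|\Phi(h_{l+1})-\Phi(h_l)|\le\sqrt\eta\,Q$, the first term is within $\sqrt\eta\,Q$ of $(\nabla\cR)_l\cdot V_l$. Now average \eqref{eq:chain} over $l$, and use \eqref{eq:radial} and part 3 of Proposition~\ref{prop:smooth}:
\begin{equation}
\label{eq:lower}
H_L(U)\ge-3A-\tfrac12|\cN|-\sqrt\eta\,Q\ge-CA^{5/2}R^{3/2}\qquad(U\in\cC).
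\end{equation}

\emph{Step 5: the output.} Recall that $u_L=\ell$. Taylor's formula gives $H_L(0)\le KA/2\le A^2$, and \eqref{eq:step1} gives $|\nabla H_L(0)-G|\le\eta Q$. Let $U\in\cC$ have unit norm and suppose that $g:=-G\cdot U>0$. Note that $g\le A^2$. With $t=g/(2\lambda)$, inequality \eqref{eq:convex} yields
\[
H_L(tU)\le A^2-tg+t\eta Q+\lambda t^2\le A^2+1-\frac{g^2}{4\lambda}.
\]
Comparison with \eqref{eq:lower} gives $g^2\le C\lambda A^{5/2}R^{3/2}\le CA^4\lambda^{1/4}$.
\end{proof}

The theorem uses only the averaged gradient, which is the quantity that training controls. It places no lower bound on the width or on any eigenvalue. The over-parameterization it needs is entirely in the depth.

\subsubsection{Reaching a Stationary Point}

By SGD we mean the iteration
\[
\theta^{i+1}=\mathrm{Proj}_\Theta(\theta^i-\gamma g^i),
\]
where $g^i$ is $(\lambda V^i,0)$ plus the average of \eqref{eq:estimator} over a fresh batch. Put $Y^i=(\theta^i-\theta^{i+1})/\gamma$ and $\nu=1/(9L)$. We stop at the first $i$ with $\|Y^i\|\le4\nu$ and return $\theta^{i+1}$.

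\begin{proposition}
\label{prop:sgd}
Let $\delta\in(0,1)$. There are a step size $\gamma$ and a batch size for which the following holds from every $\theta^0\in\Theta$ with $J(\theta^0)\le A-1$. With probability at least $1-\delta$, SGD returns a $(1/L)$-stationary point with $J\le J(\theta^0)+1$, and the numbers of steps and samples are polynomial in $A$, $1/\lambda$, $L$ and $1/\delta$.
\end{proposition}
\begin{proof}
Let $R=\sqrt{2A/\lambda}$. By Proposition~\ref{prop:smooth}, we can choose $1/\gamma=CA^4R$ to bound both $1+\|\nabla J\|$ and the Hessian of $J$ on $\{\|V\|\le R+1\}$.

Suppose that $J(\theta^i)\le A$ and $\|g^i-\nabla J(\theta^i)\|\le\nu$. The step has length at most one, so it stays in this region. The projection satisfies
\begin{equation}
\label{eq:proj}
\langle g^i-Y^i,\ \theta'-\theta^{i+1}\rangle\ge0\qquad(\theta'\in\Theta).
\end{equation}
Taking $\theta'=\theta^i$ gives $\langle g^i,Y^i\rangle\ge\|Y^i\|^2$. Hence
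\[
J(\theta^{i+1})-J(\theta^i)\le-\tfrac\gamma2\|Y^i\|^2+\gamma\nu\|Y^i\|\le-\tfrac\gamma4\|Y^i\|^2+\gamma\nu^2 .
\]
Every step before the last lowers $J$ by at least $3\gamma\nu^2$, and the last raises it by at most one. So there are at most $T=1+A/(3\gamma\nu^2)$ steps. At the last step, \eqref{eq:proj} is \eqref{eq:stat} with $Z=\nabla J(\theta^{i+1})-g^i+Y^i$, and $\|Z\|\le2\|Y^i\|+\nu\le1/L$.

Take the batch size to be $CA^7R^2LT/(\nu^2\delta)$. By Chebyshev's inequality, each step has probability at most $\delta/T$ of being the first whose gradient error exceeds $\nu$.
\end{proof}

The proof applies to any unbiased estimator, with a batch size proportional to its variance. Backpropagation through \eqref{eq:net} estimates the same gradient. We use \eqref{eq:estimator} because its variance is provably polynomial.

\subsection{From Stationarity to Fitting Error}

In this subsection $h=h_L$ is the output, and $h_k$ is its $k$-th coordinate.

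\subsubsection{Arbitrary Distributions}

Let $q=\E[y\mid x]$. Following \cite{qi}, we measure a prediction $p$ by its distribution fitting error $\E|p-q|^2$.

\begin{corollary}
\label{cor:fy}
Let $\ell$ be a Fenchel-Young loss, let $\cC$ be the whole space, and let $\theta$ be as in Theorem~\ref{thm:closure}.
\begin{enumerate}
\item If $p=\nabla\Omega^*(h)$ is a subvector of $\Phi$, then for every matrix $U$,
\[
\E|p-q|^2\le\E|U\Phi(x,h)-q|^2+2\eps_0\big(|U|+\sqrt K\big).
\]
\item Let $K=1$, $y\in\{\pm1\}$ and $p=\tanh h$, and let $\Phi$ contain the Chebyshev polynomials $T_0(p),\dots,T_n(p)$. Then every $1$-Lipschitz $f:[-1,1]\to[-1,1]$ satisfies
\[
|\E[(p-y)f(p)]|\le C(\eps_0+1/n).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Given $x$, the output is independent of $y$, so $G=\E[(p-q)\Phi^\top]$. For part 1, write $p=U_0\Phi$ with $|U_0|=\sqrt K$, and expand:
\[
\E|U\Phi-q|^2=\E|p-q|^2+2\,G\cdot(U-U_0)+\E|U\Phi-p|^2 .
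\]
For part 2, Jackson's theorem gives a polynomial of degree $n$ within $C/n$ of $f$ on $[-1,1]$. By orthogonality, its vector of Chebyshev coefficients has norm at most $C$. In both parts the claim now follows from $|G|\le\eps_0$.
\end{proof}

The features in part 2 increase $A$ only polynomially in $n$, by Markov's inequality for polynomials. The benchmark in part 1 may use the network's own predictions. This is what allows an induction over the levels of a circuit.

\subsubsection{Cross-Entropy and Logarithmic Depth}

Take $\Phi=(1,x,\tanh h)$, no constraint, and the cross-entropy
\[
\ell(h,y)=\sum_k\log\big(1+e^{-2y_kh_k}\big).
\]
This is the Fenchel-Young loss with prediction $\tanh h$. Assumption~\ref{ass} holds for every $A\ge C(d+K)$.

\begin{theorem}
\label{thm:ce}
For every $(B,r)$-circuit distribution and every $\theta$ as in Theorem~\ref{thm:closure},
\[
\PP(\sign h\ne y)\le\E|\tanh h-y|_1\le K(3B)^r\eps_0 .
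\]
Hence, for suitable $\lambda$ and $L$, SGD from any initialization with $\|V^0\|\le R_0$ reaches error $\eps$ with probability at least $1-\delta$. The network size, sample size and time are polynomial in $d$, $K$, $(3B)^r$, $R_0$, $1/\eps$ and $1/\delta$.
\end{theorem}
\begin{proof}
Put $e_k=|\tanh h_k-y_k|\in[0,2]$, so that $\partial\ell/\partial h_k=-y_ke_k$. A wrong sign forces $e_k\ge1$, which gives the first inequality.

Let $\alpha_s$ be the largest $\E e_k$ among labels of level at most $s$, or zero if there are none. For such a label, let $U$ have $k$-th row $w_k$ and all other rows zero. By \eqref{eq:closure} and \eqref{eq:margin},
\[
B\eps_0\ge-G\cdot U=\E\big[e_k\,y_k\,w_k\cdot\Phi\big]\ge\E e_k-2B\alpha_{s-1}.
\]
So $\alpha_s\le B\eps_0+2B\alpha_{s-1}$, and by induction $\alpha_s\le(3B)^s\eps_0$.

By \eqref{eq:move}, $J(\theta^0)$ is bounded by a polynomial in $d$, $K$ and $R_0$ that does not depend on $\lambda$ or $L$. Choose $A$ larger than this bound plus one. Then choose $\lambda$ so that $K(3B)^r\eps_0\le\eps$, and $L$ as in Theorem~\ref{thm:closure}. Proposition~\ref{prop:sgd} completes the proof.
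\end{proof}

The cost is polynomial for Boolean circuits of fan-in two and logarithmic depth, and for threshold circuits of polynomial weight and constant depth. The first class already contains all parities of $d$ bits. Any fixed feature map that makes all of these linearly separable has dimension at least $2^{d/2}$ \cite{forster}.

\subsubsection{Circuits of Any Depth}
\label{sec:any}

The factor $(3B)^r$ arises because examples with a wrong input to a gate pull that gate in the wrong direction. We remove this effect with a loss that masks such examples. The mask is itself trained, so the order of the gates need not be known.

Fix $\eps\in(0,1)$, and put $M=(2K+2)/\eps$ and $D=24B^2M$. Choose smooth nondecreasing functions $\chi,\psi:\R\to[0,1]$, with their first three derivatives bounded by an absolute constant, such that
\begin{gather*}
\chi=0\text{ on }(-\infty,B],\qquad\chi=1\text{ on }[B+1,\infty),\\
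\psi'=\frac1{4D}\text{ on }[-2D,B+1],\qquad\psi'=0\text{ on }[B+2,\infty).
\end{gather*}
For $\psi$, integrate $1/(4D)$ times a cutoff function supported in $[-2D-1,B+2]$. With margins $m_k=y_kh_k$ and $a\in[0,1]^K$, define
\begin{equation}
\label{eq:loss}
\begin{gathered}
\mu_k=\chi(m_k)+a_k^2\big(1-\chi(m_k)\big),\qquad\mu=\prod_k\mu_k,\\
\ell=\sum_ka_k+M+K-\mu\Big(M+\sum_k\psi(m_k)\Big).
\end{gathered}
\end{equation}
Lowering $a_k$ to zero commits the network to label $k$. An example on which a committed label is wrong pays the penalty $M$ and has $\nabla_h\ell=0$. Note that $\ell\ge M(1-\mu)\ge0$, and that $\ell\le2K$ when $a=(1,\dots,1)$.

Because $\psi$ is bounded, we must keep the margins from becoming very negative. We do so with a leak on the stream:
\begin{equation}
\label{eq:leak}
\begin{gathered}
\Phi=\big(1,\,x,\,\tanh h,\,\tanh(h/D)\big),\\
\cC=\big\{[\,W,\ -\diag\kappa\,]:\ \kappa_k\ge2|W_k|_1\text{ for all }k\big\}.
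\end{gathered}
\end{equation}
Here $W_k$ is the $k$-th row of $W$, which acts on $(1,x,\tanh h)$. The projection onto $\cC$ is computed row by row, by sorting and soft thresholding. Assumption~\ref{ass} holds for some $A\ge2K+2$ that is polynomial in $d$, $K$ and $1/\eps$. The loss and the network depend on the target only through $d$, $K$ and $B$.

\begin{theorem}
\label{thm:main}
There are $\lambda$ and $L$, with $1/\lambda$ and $L$ polynomial in $d$, $K$, $B$ and $1/\eps$, such that the following holds for the model \eqref{eq:loss}--\eqref{eq:leak} and every $(B,r)$-circuit distribution, whatever $r$ is.
\begin{enumerate}
\item Every $(1/L)$-stationary point with $J\le2K+2$ satisfies $\PP(\sign h\ne y)\le\eps$.
\item Start SGD from $a=(1,\dots,1)$ and any $V\in\cC^L$ with $\lambda\|V\|^2\le2$, for instance $V=0$. With probability at least $1-\delta$ it returns such a point, with time and sample size polynomial in $d$, $K$, $B$, $1/\eps$ and $1/\delta$.
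\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\lambda$ so that
\begin{equation}
\label{eq:choice}
48BD\,\eps_0\le\frac1{128M^2}.
\end{equation}
Choose $L$ as in Theorem~\ref{thm:closure}, and also at least $2A^3/\lambda$. Part 2 follows from part 1 and Proposition~\ref{prop:sgd}, since the initial value of $J$ is at most $2K+1$. So let $\theta$ be as in part 1. Then \eqref{eq:closure} holds.

\emph{Step 1: margins are rarely very negative.} Fix $x$, $y$ and $k$, and let $z_l$ be $-y_k$ times the $k$-th coordinate of the stream at layer $l$. All features lie in $[-1,1]$. Hence, when $z_l>D$, the drift of $z_l$ is at most $|W_k|_1-\kappa_k\tanh1\le0$, where $W$ and $\kappa$ are the weights of block $l$. In any single step, the drift moves $z_l$ by at most $\eta A|V_l|\le A\sqrt\eta\,\|V\|\le1$.

Suppose that $z_L>2D$, and let $l$ be the last index with $z_l\le D$. It exists because $z_0=0$. The noise increments from step $l$ onward then sum to more than $D-1$. Read backward from $L$, these sums form a Gaussian random walk of total variance one. Doob's maximal inequality gives
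\begin{equation}
\label{eq:tail}
\PP(m_k<-2D)\le e^{-(D-1)^2/2}\le\frac1{128M^2}.
\end{equation}

\emph{Step 2: the network commits to every label.} We prove $a_k=0$ by induction on the level of $k$. Assume that $a_j=0$ for all labels $j$ of lower level. Put $\mu_{-k}=\prod_{j\ne k}\mu_j$ and
\[
\rho=-\frac{\partial\ell}{\partial m_k}=\mu_{-k}\Big[(1-a_k^2)\,\chi'(m_k)\Big(M+\sum_j\psi(m_j)\Big)+\mu_k\,\psi'(m_k)\Big]\ge0 .
\]
If $\rho>0$, then $m_k\le B+2$, and $m_j>B$ for every $j$ of lower level. For these $j$ we have $|\tanh h_j-y_j|\le2e^{-2B}\le1/(2B)$.

Let $U\in\cC$ have $W_k=w_k$ and $\kappa_k=2B$, and all other rows zero. Then $|U|\le3B$. On the event $\rho>0$, inequality \eqref{eq:margin} gives
\[
y_k\,(U\Phi)_k\ge\frac12-2B\tanh(m_k/D)\ge\frac12-\frac{2B(B+2)}D\ge\frac14 .
\]
Since $-G\cdot U=\E[\rho\,y_k(U\Phi)_k]$, the bound \eqref{eq:closure} implies
\begin{equation}
\label{eq:rho}
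\E\rho\le12B\eps_0 .
\end{equation}
No error from the lower levels appears in this inequality.

Put $e=\E[\mu_{-k}(1-\chi(m_k))]\in[0,1]$. We have $\mu_k\ge a_k^2$, and $4D\,\psi'(m)\ge1-\chi(m)$ for all $m\ge-2D$. Therefore \eqref{eq:choice}, \eqref{eq:tail} and \eqref{eq:rho} give
\[
(a_ke)^2\le a_k^2\,e\le4D\,\E\rho+\PP(m_k<-2D)\le\frac1{64M^2}.
\]
Differentiating \eqref{eq:loss} in $a_k$ and using $K\le M$, we find
\[
\frac{\partial J}{\partial a_k}=1-2a_k\,\E\Big[\mu_{-k}\big(1-\chi(m_k)\big)\Big(M+\sum_j\psi(m_j)\Big)\Big]\ge1-4Ma_ke\ge\frac12 .
\]
If $a_k$ were positive, replacing it by zero in \eqref{eq:stat} would give $\partial J/\partial a_k\le1/L<1/2$. Hence $a_k=0$, which completes the induction.

\emph{Step 3: the error.} Now $a=0$, so $\mu=0$ whenever some label has the wrong sign. Thus
\[
\PP(\sign h\ne y)\le\E(1-\mu)\le\frac{J(\theta)}M\le\eps.\qedhere
\]
\end{proof}

The error in Theorem~\ref{thm:main} is measured on fresh examples, and it counts a mistake on any one of the $K$ labels. The trained predictor is randomized. Freezing one draw of the noise gives a deterministic network with the same expected error.

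Theorems~\ref{thm:ce} and \ref{thm:main} extend to gates that are polynomial thresholds of a constant degree $s$, with coefficients of $\ell_1$ norm at most $B$. Replace $(1,x,\tanh h)$ by its monomials of degree at most $s$. Then \eqref{eq:margin} holds with coefficients that sum to at most $sB$, and both proofs apply with $sB$ in place of $B$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that a small averaged gradient can certify that a deep target has been learned. Skip connections, depth and weight decay ensure that a stationary network gains almost nothing from one more block. Noise makes this statement, and the search for a stationary point, polynomial. When the labels form a hierarchy, one more block would help with the lowest label not yet learned, so training cannot stop before the whole circuit is learned.

The results have limits. The polynomials are of high degree, and we report no experiments. Each block receives the input and is linear in its own weights. The polynomial sample bound relies on the estimator \eqref{eq:estimator}, and we do not prove it for backpropagation. For circuits of polynomial depth we need the loss \eqref{eq:loss} and the constraint \eqref{eq:leak}. It remains open whether plain cross-entropy, or a network without noise, admits the same guarantee.

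\end{document}
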